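# When Does Response Adaptivity Pay in Personalized Dose Finding? Optimal Variance Rates for Continuous Doses and Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delshad and Khademi (2022) posed personalized dose finding as a dynamic program that minimizes the expected posterior variance of each patient's target dose $\mathrm{ED}_L$. We determine how fast its optimal value decays with the number $N$ of patients when doses fill an interval and $0<L<1$. Responses are normal and linear in finitely many covariates, $q$ of which are continuous. The dose-dependent coefficients have a Gaussian prior of smoothness $s$. The optimal value is $N^{-\gamma+o(1)}$, where $\gamma=1/2$ if $q\le1$ or $s\le1$. For $q\ge2$, we have $\gamma=s/(3s-1)$ if $1\le s\le2$ and $\gamma=s/(2s+1)$ if $s\ge2$. Under the first-order normal dynamic linear model (a Brownian prior), the exact order is $(\log N)^{(q-1)_+/2}N^{-1/2}$. For Brownian and Matérn priors, the best design that ignores responses attains $N^{-s/(2s+1)+o(1)}$, so response adaptivity improves the exponent if and only if $q\le1$ or $s<2$. The upper bounds come from an explicit policy with $O(\log N)$ interim analyses, and the lower bounds cover all policies.

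**Keywords:** adaptive dose finding • precision medicine • dynamic linear model • Bayes risk • value of adaptivity

## 1. Introduction

### 1.1. Research Motivation

A phase II trial must tell later trials which dose to give to which patient. A common target is $\mathrm{ED}_L$, the lowest dose that delivers a fraction $L$ of the maximal response. Berry et al. (2002) proposed offering many doses, linking them through a normal dynamic linear model (NDLM), and allocating patients to reduce the posterior variance of the target. Delshad and Khademi (2022) added patient covariates, formulated a dynamic program, and studied a one-step look-ahead policy. Their optimality result concerns two doses and homogeneous patients, and they list continuous covariates among the limitations of their model.

Three questions remain for a decision maker (DM). How small can any design make the variance? What does personalization cost? When is it worth reacting to responses at all?

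### 1.2. Proposed Framework

We keep the response model, target, and objective of Delshad and Khademi (2022), with $0<L<1$ and a common noise variance. We let the dose range over an interval and allow $q\ge0$ continuous covariates alongside finitely many discrete ones. The prior is Gaussian with smoothness $s>0$. This class includes the continuous-dose NDLMs of every order and the Matérn priors.

### 1.3. Main Findings and Distinction

First, we find the decay exponent of the optimal value for every $s$ and $q$. Discrete covariates and a single continuous covariate leave it at $1/2$. With two continuous covariates it drops below $1/2$ exactly when $s>1$. A smoother prior can therefore make the problem polynomially harder.

Second, for the first-order NDLM we find the optimal value up to constant factors. Each continuous covariate after the first multiplies it by $\sqrt{\log N}$.

Third, for Brownian and Matérn priors we compare with designs that ignore responses. Under the first-order NDLM, adaptivity doubles the exponent, from $1/4$ to $1/2$. When $q\ge2$ and $s\ge2$, no adaptive policy improves the exponent.

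### 1.4. Paper Structure

Section 2 reviews related work. Sections 3 and 4 present the model, Section 5 the policy, and Section 6 the results. Section 7 discusses limitations, and Section 8 concludes. Appendix A contains the proofs.

## 2. Related Literature

Three streams of work are relevant: variance-based design, adaptive search, and the geometry of random convex hulls.

In variance-based design, Dette et al. (2008) optimized the asymptotic variance of a target dose in parametric models. Bect et al. (2019) proved consistency of myopic Gaussian process designs, and Ding et al. (2022) proved consistency of the knowledge gradient with covariates. Mittal et al. (2025) studied one-step planning for posterior-variance objectives. Our subject is the optimal value itself, for a target that depends discontinuously on a nonparametric curve.

In adaptive search, Komiyama et al. (2021) showed that near ties govern Bayesian simple regret with finitely many arms. Grill et al. (2018) optimized a noiseless Brownian path. Wang et al. (2022) treated the noisy case and obtained simple regret within logarithmic factors of $N^{-1/2}$. These are the closest rate results we know, and they have no covariates. We borrow successive elimination (Even-Dar et al. 2006) and the use of local perturbations for adaptive lower bounds (Castro and Nowak 2008).

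In geometry, the convex hull of a random walk has polylogarithmically many faces (Kabluchko et al. 2017), and logarithms also govern the curvature of the Brownian hull (Burdzy and San Martin 1989). Integrated fractional Brownian motion with Hurst index $H$ touches its convex minorant on a set of dimension $H$ (Sinai 1992, Molchan 2017). These facts suggest our exponents, but we prove the estimates we need directly. In doing so we use Cameron–Martin shifts as in Aurzada and Dereich (2013) and harmonic majorants as in Burkholder (1977).

## 3. Problem Formulation

Doses lie in $[0,1]$. A patient has a covariate vector in
$$\mathcal X=\{1\}\times[0,1]^q\times\mathcal V\subset\mathbb R^K,$$
where $\mathcal V$ is finite. The DM sees each patient's covariates $x$, assigns a dose $z$, and observes a response with law $\mathcal N(\langle x,\Theta(z)\rangle,\sigma^2)$, where $\sigma>0$ is known. The unknown curve is $\Theta:[0,1]\to\mathbb R^K$.

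**Assumption 1.** Covariates are i.i.d. with law $\mathcal P$, independently of $\Theta$, and $\mathbb E[xx^\top]$ is positive definite. Moreover, $\mathcal P\ge c\nu$ for some $c>0$, where $\nu$ is uniform on one slice $\{1\}\times[0,1]^q\times\{v\}$.

**Assumption 2.** We have $\Theta=\Gamma^{1/2}(F_1,\dots,F_K)^\top$, where $\Gamma$ is positive definite and the $F_k$ are independent copies of a centered Gaussian process $F$. For some $s>0$:

1. The Cameron–Martin space $\mathbb H$ of $F$ contains the restriction of each $f$ in the Sobolev space $H^{s+1/2}(\mathbb R)$, with $\|f\|_{\mathbb H}\le C\|f\|_{H^{s+1/2}}$.
2. The paths of $F$ have finite Hölder norm $\|F\|_{s'}$ for every $s'<s$.

For an interval $J$, let $M_J(x)=\max_{z\in J}\langle x,\Theta(z)\rangle$. Fix $0<L<1$. The target is
$$\mathrm{ED}^x=\min\{z:\langle x,\Theta(z)\rangle\ge L\,M_{[0,1]}(x)\},$$
with $\mathrm{ED}^x=0$ if $M_{[0,1]}(x)<0$. The optimal value is
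$$V_N=\inf_\pi\ \mathbb E_\pi\int\operatorname{Var}(\mathrm{ED}^x\mid\mathcal F^N)\,\mathcal P(dx).$$
Here $\pi$ ranges over nonanticipative, possibly randomized policies, and $\mathcal F^N$ contains the data on $N$ patients. Equivalently, $V_N$ is the least mean squared error over all policies and estimators.

Throughout, we write
$$d_s=\min\{(s-1)_+,1\},\qquad d=\begin{cases}0,&q\le1,\\ d_s,&q\ge2,\end{cases}\qquad \gamma=\frac{s}{2s+d}.$$

## 4. Discussion on the Choice of the Objective and Prior

The objective reduces to sign tests. For $0<t<1$,
$$\mathrm{ED}^x>t\iff M_{[t,1]}(x)\ge0\ \text{ and }\ LM_{[t,1]}(x)-M_{[0,t]}(x)>0. \tag{1}$$
When an early peak almost reaches $L$ times a later peak, a small change in the curve moves the target far. These near ties determine the rates.

The *first-order NDLM* is the prior $F(z)=F(0)+W(z)$, where $W$ is a Brownian motion and $F(0)$ is an independent nondegenerate normal variable. On an equally spaced dose grid it is a Gaussian random walk. It satisfies Assumption 2 with $s=1/2$. Integrating it $k-1$ times, with independent normal initial values, gives the NDLM of order $k$, for which $s=k-1/2$. The Matérn prior of smoothness $s$ also satisfies Assumption 2 (van der Vaart and van Zanten 2011).

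**Remark 1.** All results remain true if $\Theta$ has a nonzero prior mean with coordinates in $\mathbb H$, such as a smooth increasing curve. See Appendix A.7.

## 5. Proposed Policy and Benchmark

The policy first discards patient types that are far from a tie. It then discards doses that cannot be peaks for the remaining types.

**Readings.** The DM gives dose $z$ to consecutive patients until their covariates satisfy $\sum xx^\top\succeq\sigma^2I$. The least squares estimate of $\Theta(z)$ then has a normal error with covariance at most $I$. Adding independent noise yields $\Theta(z)+\mathcal N(0,I)$, which we call a *reading*.

**Probes.** Let $h_j=2^{-j}$. The *level-$j$ cells* of an interval $J$ are its nondegenerate intersections with closed dyadic intervals of length $h_j$. To *probe* such a cell $I$, take $\lceil h_j^{-2s}\rceil$ readings at each of $\lfloor s\rfloor+1$ equally spaced doses in $I$. Interpolate the averages by a polynomial $\hat\Theta_I$, and set $\tilde M_I(x)=\max_{z\in I}\langle x,\hat\Theta_I(z)\rangle$.

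**Elimination.** This routine estimates $M_J$ on a set $Q\subset\mathcal X$ with at most $b$ readings. It uses a last level $m$, tolerances $w_j$, and quotas $R_j$. Start from $S_0=\{J\}$. For $j=0,\dots,m$:

1. If $|S_j|>R_j$, stop.
2. Probe every cell in $S_j$, and put $\tilde M_j=\max_{I\in S_j}\tilde M_I$.
3. Keep $I$ if $\tilde M_I(x)\ge\tilde M_j(x)-2w_j$ for some $x\in Q$. Let $S_{j+1}$ consist of the children of the kept cells.
4. Put $\hat M_0=\tilde M_0$. For $j\ge1$, let $\hat M_j(x)$ be the point of $[\hat M_{j-1}(x)-2w_{j-1},\,\hat M_{j-1}(x)+2w_{j-1}]$ nearest to $\tilde M_j(x)$.

The output is the last $\hat M_j$ computed.

**Sign test.** Let $\Delta(x)$ be one of the two quantities in (1). The test has $n$ readings and a small fixed parameter $\eta>0$.

First, *screen*: probe all cells of $[0,t]$ and $[t,1]$ at the finest level that $n/2$ readings allow. This gives a plug-in estimate $\tilde\Delta$. Report its sign wherever $|\tilde\Delta(x)|>\varepsilon_0:=n^{2\eta-s/(2s+1)}$.

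Next, divide each slice of $\mathcal X$ into boxes of side $\varphi$ (single points if $q=0$). Let $U$ count the boxes containing a point not yet decided. Put $U_0=\varphi^{-(q-1)_+}$, and let $i\ge0$ be the least integer with $U\le2^iU_0$. For each of these boxes, run elimination on $[0,t]$ and on $[t,1]$, each with budget $b_i=n/(2^{i+2}U_0)$. At undecided points, report the sign of the resulting plug-in estimate.

| Parameter | General prior | First-order NDLM |
|---|---|---|
| $1/\varphi$ | $\lceil n^{3\eta}\rceil$ if $q\ge2$; $\lceil n^{3\eta+d_s/(2s)}\rceil$ if $q\le1$ | $\lceil\log n\rceil$ |
| $m$ | largest with $2^{m(2s+d)}\le b$ | largest with $15\cdot2^m\le b$ |
| $w_j$ | $n^\eta h_j^s$ | $(m-j+1)h_j^{1/2}$ |
| $R_j$ | $bh_j^{2s}/[2(s+1)(m+1)]$ | $2^{0.9(m-j)}$ |

Both schedules respect the budget $b$. For small $\eta$ and large $n$, every possible $i$ satisfies
$$\sqrt n\le b_i\le n,\qquad h_m\ge n^{-1/(2s)},\qquad \varepsilon_0\log(1/\varphi)\le\varphi. \tag{2}$$
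To check this, note that $d_s/(2s)\le1/4$ and $d_s/(2s)<s/(2s+1)$.

**Recommendation.** For each $l\le\lceil\frac14\log_2N\rceil$ and each odd multiple $t$ of $2^{-l}$ in $(0,1)$, run both tests with $n_l=\lfloor c_0N2^{-l}/l^2\rfloor$ readings, where $c_0$ is a small constant. Locate $\mathrm{ED}^x$ by bisection, using (1). If patients run out, recommend dose $0$. All tests can proceed in parallel, so responses are needed at only $O(\log N)$ interim analyses.

**Benchmark.** A design is *response-blind* if its doses depend only on covariates and independent randomization. Let $V_N^{\rm blind}$ be the optimal value over these designs.

## 6. Model and Proposed Policy Analysis

Assumptions 1 and 2 and $0<L<1$ are in force. The model is fixed as $N\to\infty$. The first result gives the exponent of the optimal value.

**Theorem 1.** *We have $V_N=N^{-\gamma+o(1)}$, where*
$$\gamma=\begin{cases}1/2,& q\le1\text{ or }s\le1,\\ s/(3s-1),& q\ge2,\ 1\le s\le2,\\ s/(2s+1),& q\ge2,\ s\ge2.\end{cases}$$
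*The proposed policy attains $N^{-\gamma+O(\eta)}$.*

The intuition is as follows. Tied patients form a surface of dimension $q-1$. For $q\le1$ there are only a few such types, and the DM can concentrate on their peaks. For $q\ge2$ the peaks move along the surface, and about $h^{-d}$ cells of length $h$ matter. Estimating one cell to accuracy $h^s$ takes $h^{-2s}$ patients. Setting $N=h^{-2s-d}$ gives accuracy $N^{-\gamma}$.

Under the first-order NDLM, the exponent does not reveal the cost of personalization. The next result does.

**Theorem 2.** *Under the first-order NDLM, there are constants $c,C>0$ such that, for all large $N$,*
$$c\,\frac{(\log N)^{(q-1)_+/2}}{\sqrt N}\le V_N\le C\,\frac{(\log N)^{(q-1)_+/2}}{\sqrt N}.$$
*The proposed policy attains the upper bound.*

Here patients whose covariates differ by less than about $1/\log N$ share essentially the same peaks. The surface of ties therefore splits into about $(\log N)^{q-1}$ subproblems that compete for patients.

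We now turn to the benchmark.

**Theorem 3.** *We have $V_N^{\rm blind}\le N^{-s/(2s+1)+o(1)}$. If $F$ has stationary increments, as the first-order NDLM and the Matérn priors do, then $V_N^{\rm blind}=N^{-s/(2s+1)+o(1)}$.*

**Corollary 1.** *If $F$ has stationary increments, response adaptivity improves the exponent if and only if $q\le1$ or $s<2$.*

The table lists the exponents for Matérn priors. Larger values are better.

| Smoothness $s$ | Response-blind | Adaptive, $q\le1$ | Adaptive, $q\ge2$ |
|---|---|---|---|
| $1/2$ | $1/4$ | $1/2$ | $1/2$ |
| $1$ | $1/3$ | $1/2$ | $1/2$ |
| $3/2$ | $3/8$ | $1/2$ | $3/7$ |
| $2$ | $2/5$ | $1/2$ | $2/5$ |
| $5/2$ | $5/12$ | $1/2$ | $5/12$ |

The last column is not monotone. A rough curve has sharp peaks that many patients share. A smoother curve gives different patients different peaks, and by $s=2$ so many doses matter that concentrating on them no longer improves the exponent.

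## 7. Practical Challenges and Limitations

The results concern rates. We do not identify leading constants, and Theorems 1 and 3 allow subpolynomial factors. Adaptivity may still help by such factors when it leaves the exponent unchanged. The policy was built to prove the bounds and has not been tuned for small trials. We do not determine whether one-step look-ahead attains these rates. Finally, we do not cover $L=1$, a growing number of covariates, toxicity constraints, or priors restricted to monotone curves.

## 8. Conclusion

For a continuum of doses and Gaussian priors, the best achievable variance of the personalized target dose is governed by the set of doses at which nearly tied patients peak. Under the first-order NDLM this set is very small, so adaptivity gives a polynomial gain and personalization costs only logarithms. Under Matérn priors with $s\ge2$ and at least two continuous covariates, a response-blind design already has the optimal exponent.

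## Appendix A. Proofs

Constants $c,C$ may depend on the model and on $\eta$, but not on $n,N,t,x,Q,J$. The constant in $O(\eta)$ depends only on $s$ and $q$. We take $n$ and $N$ large.

### A.1. Preliminaries

Put $\bar x=\Gamma^{1/2}x$, so that $\langle x,\Theta\rangle$ has the law of $|\bar x|F$. All covariate vectors have first coordinate $1$. Hence $c\le|\bar x|\le C$, the parallelogram spanned by $x,x'$ has area at least $|x-x'|$, and the angle between $\bar x$ and $\bar x'$ lies in $[c|x-x'|,\pi-c]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Assumption 2, $\mathbb H$ contains the polynomials, and
$$\|\chi((\cdot-z)/h)\|_{\mathbb H}\le Ch^{-s}\qquad(0<h\le1). \tag{3}$$

We use three standard facts about Gaussian measures (Bogachev 1998):

- Almost surely finite measurable norms have Gaussian tails.
- The support of $F$ is the closure of $\mathbb H$, which here is $C[0,1]$.
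- A shift by a Cameron–Martin element $\psi$ has likelihood ratio $\exp(Z_\psi-\|\psi\|^2/2)$, where $Z_\psi\sim\mathcal N(0,\|\psi\|^2)$.

The last fact and Hölder's inequality give, for every measurable set $E$,
$$\mathbb P(F+\psi\in E)\le C\,\mathbb P(F\in E)^{1-\eta}\quad\text{if }\|\psi\|_{\mathbb H}\le C. \tag{4}$$

Since constants belong to $\mathbb H$, we can write $\Theta(z)=\xi+Y(z)$, where $\xi$ is a nondegenerate normal vector independent of the process $Y$. Locations of maxima depend only on $Y$. Put $\Lambda=1+\|Y\|_\infty$.

The *error* of a probe is $\sup_{x\in\mathcal X,z\in I}|\langle x,\hat\Theta_I(z)-\Theta(z)\rangle|$. By Taylor's theorem and stability of interpolation, at level $j$ it is at most
$$C(\|Y\|_{s'}h_j^{s'}+h_j^s\zeta),$$
where $\zeta$ is the largest norm of $\lfloor s\rfloor+1$ fresh standard normal vectors. When $s=1/2$, the first term may be replaced by $\operatorname{diam}\Theta(I)$. Taking $s'$ close to $s$ gives the following.

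**(A)** Suppose at most $n$ probes are made, all with $h_j\ge n^{-1/(2s)}$. With probability $1-O(n^{-10})$, each has error at most $n^\eta h_j^s$.

In particular, the screen satisfies $\sup_x|\tilde\Delta(x)-\Delta(x)|\le\varepsilon_0$ with probability $1-O(n^{-10})$.

### A.2. Brownian Motion in Cones

**Lemma 1.** *Let $B$ be standard Brownian motion in $\mathbb R^K$, let $e,e'$ be unit vectors, and let $\delta,T>0$.*

*(a) There are $A,\kappa_0>0$ such that, for $0\le\kappa\le\kappa_0$,*
$$\mathbb P(\langle e,B_z\rangle\le\delta+\kappa|B_z|\text{ for all }z\le T)\le C(\delta/\sqrt T)^{1-A\kappa}.$$

*(b) If the angle between $e$ and $e'$ is $\vartheta\in(0,\pi-c]$, then*
$$\mathbb P(\max\{\langle e,B_z\rangle,\langle e',B_z\rangle\}\le\delta\text{ for all }z\le T)\le C(\delta/\sqrt T)^{\pi/(\pi-\vartheta)}.$$

*Proof.* We first reduce time to distance. Consider a Brownian motion started in a cone, away from its vertex. Suppose that, for every $\rho$, it reaches distance $\rho$ from the vertex before leaving the cone with probability at most $C(\delta/\rho)^p$, where $p$ is bounded.

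Let $T_i$ be the first time its distance is at least $2^{-i}\sqrt T$. If it survives until $T$, then either $T_0\le T$, or there is a largest $i$ with $T_i-T_{i+1}>2^{-i-1}T$. For that $i$ we have $T_{i+1}<T$. The probability of staying in a ball of radius $2^{-i}\sqrt T$ for time $2^{-i-1}T$ is at most $Ce^{-c2^i}$. By the strong Markov property, the survival probability is at most
$$C(\delta/\sqrt T)^p\Big(1+\sum_{i\ge0}2^{(i+1)p}e^{-c2^i}\Big)\le C(\delta/\sqrt T)^p.$$

For (b), project onto the span of $e,e'$. The region is a wedge of opening $\pi-\vartheta$ whose vertex is at distance $\delta/\cos(\vartheta/2)$. The conformal power map with exponent $p=\pi/(\pi-\vartheta)$ sends its sectors to half-discs. From distance $r$ of the center, the arc of the unit half-disc has harmonic measure at most $Cr$. This gives the required bound.

For (a), assume $K\ge2$, appending a coordinate if necessary. Put $y=2\delta e-B$ and $S=\langle e,y\rangle/|y|$. For $\kappa<1/2$, the event forces $y$ to stay in the cone $\{S>-\kappa\}$. Set
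$$A=2K(2K+1),\quad \alpha=A\kappa,\quad \beta=\alpha(K-\alpha),\quad u(y)=|y|^{1-\alpha}\big[S+2\kappa(1-KS^2)\big].$$
Choose $\kappa_0$ so that $\alpha\le1/2$. Then $\alpha\le\beta\le K$, $4K\kappa\le1$, and $K\kappa^2\le1/2$. The functions $S$ and $1-KS^2$ are spherical harmonics of degrees one and two, so
$$|y|^{1+\alpha}\,\nabla^2u=-\beta S-2\kappa(K+1+\beta)(1-KS^2).$$
For $-\kappa\le S\le0$, this is at most $\beta\kappa-\kappa(K+1+\beta)\le0$. For $S\ge0$, it is at most $-\beta S+\alpha S^2\le0$. Also, $u\ge|y|^{1-\alpha}S_+/2$ on the cone. Therefore
$$\frac{u(y)}{\rho^{1-\alpha}}+\frac{|y|^2(1-KS^2)}{4K\rho^2}$$
is superharmonic in the cone and nonnegative on its boundary. It is at least $1/(8K)$ where $|y|=\rho$, and at most $(2\delta/\rho)^{1-\alpha}$ at $y=2\delta e$. Optional stopping gives the required bound with $p=1-\alpha$. ∎

### A.3. Counting Competitive Cells

Fix a box $Q$, a point $x_0\in Q$, and an interval $J$. A cell $I$ is *$w$-competitive* if $M_I(x)\ge M_J(x)-w$ for some $x\in Q$.

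**Lemma 2.** *Let $h=h_j\ge n^{-1/(2s)}$.*

*(a) Under the general schedule, the expected number of $4n^\eta h^s$-competitive level-$j$ cells is at most $n^{O(\eta)}h^{-d}$.*

*(b) Under the first-order NDLM and its schedule, put $O_I=h^{-1/2}\operatorname{diam}\Theta(I)$. For $a\ge1$ and $y\ge0$, the expected number of $a\sqrt h$-competitive level-$j$ cells with $O_I\ge y$ is at most $Ca^2e^{-cy^2}$.*

*Proof of (a).* We show that a shift of bounded norm turns a competitive cell into an approximate maximizer for the single type $x_0$.

Let $\bar s=\min\{s,2\}$ and $H=n^{3\eta/\bar s}h$. If $H>1$, there are only $n^{O(\eta)}$ cells, so assume $H\le1$. Take $s'<\bar s$ close to $\bar s$, with $s'>1$ if $s>1$. We may restrict to the event $\|\Theta\|_{s'}h^{s'-\bar s}\le n^\eta$, whose complement has superpolynomially small probability.

Put $f=\langle x_0,\Theta\rangle$. Let $I$ be competitive through $x$, and let $z_0\in I$ attain $M_I(x)$. Then
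$$\langle x-x_0,\Theta(z)-\Theta(z_0)\rangle=\lambda(z-z_0)+O(\varphi\|\Theta\|_{s'}|z-z_0|^{s'}).$$
Here $\lambda=0$ if $s\le1$. Otherwise $\lambda=\langle x-x_0,\Theta'(z_0)\rangle$ and $|\lambda|\le C\varphi n^\eta$; in that case, round $\lambda$ to a grid of mesh $n^{-2\eta}H^{\bar s-1}$. The resulting value $\lambda'$ is bounded and lies in a deterministic set of size at most
$$n^{O(\eta)}(1+\varphi h^{-d_s})\le n^{O(\eta)}h^{-d}.$$
The last inequality uses $\varphi h^{-d_s}\le1$ when $q\le1$. Since $\varphi\le n^{-3\eta}$ and $4n^\eta h^s\le4n^{-2\eta}H^{\bar s}$, we obtain
$$f(z)+\lambda'z\le f(z_0)+\lambda'z_0+Cn^{-2\eta}|z-z_0|^{\bar s}\qquad(z\in J,\ |z-z_0|\ge H). \tag{5}$$

Let $z_I$ be the midpoint of $I$. If $s>2$, put $\psi_I(z)=-(z-z_I)^2$. Otherwise put
$$\psi_I(z)=\frac1{\log n}\sum_{\rho\in\{H,2H,4H,\dots\},\ \rho\le1}\rho^s\chi\Big(\frac{z-z_I}\rho\Big).$$
By (3), $\|\psi_I\|_{\mathbb H}\le C$. For $|z-z_I|\ge2H$,
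$$\psi_I(z_0)-\psi_I(z)\ge c|z-z_0|^{\bar s}/\log n.$$
For the sum, this holds because every term is maximal at $z_0$, and the term with the largest $\rho\le|z-z_I|/2$ vanishes at $z$. Together with (5), this shows that all maximizers of $f+\lambda'z+\psi_I$ on $J$ lie within $2H$ of $z_I$.

Let $p_I$ be the probability that the smallest maximizer of $f$ on $J$ lies within $2H$ of $z_I$. Then $\sum_Ip_I\le CH/h$. By (4), each fixed $\lambda'$ contributes at most
$$C\sum_Ip_I^{1-\eta}\le Ch^{-\eta}(H/h)^{1-\eta}\le n^{O(\eta)}$$
to the expected count. Sum over $\lambda'$.

*Proof of (b).* Run $\Gamma^{-1/2}\Theta$ outward from the two endpoints of $I$. The increments are two independent standard Brownian motions, independent of $O_I$. Let $T_-$ and $T_+$ be the lengths of $J$ on the two sides.

If $I$ is competitive, both motions satisfy the constraint in Lemma 1(a) with
$$e=\bar x_0/|\bar x_0|,\qquad \kappa=C/\log n,\qquad \delta=C(a+O_I)\sqrt h.$$
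Since $h\ge1/n$, we have $(T_\pm/h)^{A\kappa}\le C$. Hence
$$\mathbb P(I\text{ is competitive}\mid O_I)\le\frac{C(a+O_I)^2h}{\sqrt{(h+T_-)(h+T_+)}}.$$
For the $i$th of $k$ cells, $h/\sqrt{(h+T_-)(h+T_+)}\le2/\sqrt{i(k+1-i)}$, and these terms have a bounded sum. The variables $O_I$ have uniformly Gaussian tails, which completes the proof. ∎

### A.4. Accuracy of Elimination

**Lemma 3.** *Let $\sqrt n\le b\le n$ and $x\in Q$. The error $\mathrm{err}=|\hat M(x)-M_J(x)|$ of the output depends only on $Y$ and the reading noise. Under the general schedule, $\|\mathrm{err}\|_{3/2}\le n^{O(\eta)}b^{-\gamma}$. Under the first-order NDLM and its schedule, $\|\mathrm{err}\|_{3/2}\le Cb^{-1/2}$.*

Here $\|\cdot\|_{3/2}$ is the $L^{3/2}$ norm.

*Proof.* Changing $\xi$ shifts all estimates at $x$ by the same amount as $M_J(x)$ and changes no decision. This proves the first claim.

Call level $j$ *bad* if $|S_j|>R_j$ or one of its probes has error above $w_j$. Let $j^*$ be the first bad level, with $j^*=m+1$ if there is none. By induction, the following hold for each $j<j^*$:

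- For every $x\in Q$, some cell in $S_j$ contains a maximizer of $\langle x,\Theta\rangle$ on $J$, and that cell is kept.
- $|\tilde M_j-M_J|\le w_j$ on $Q$, and hence $\hat M_j=\tilde M_j$ there.
- Every kept cell is $4w_j$-competitive.

Later updates are clipped, and $w_{j+1}\le2^{-s}w_j$. Thus $\mathrm{err}\le Cw_{j^*-1}$ when $j^*\ge1$. When $j^*=0$, it is at most the first probe's error plus $Cw_0$. Therefore
$$\mathbb E\,\mathrm{err}^{3/2}\le Cw_m^{3/2}+C\sum_{j=1}^mw_{j-1}^{3/2}\,\mathbb P(j^*=j)+\mathbb E[\mathrm{err}^{3/2};j^*=0]. \tag{6}$$

*General schedule.* By (A), Lemma 2(a), and Markov's inequality, for $1\le j\le m$,
$$\mathbb P(j^*=j)\le Cn^{-10}+n^{O(\eta)}h_j^{-d}/R_j\le n^{O(\eta)}(h_m/h_j)^{2s+d}.$$
Since $2s+d>3s/2$, the first two terms of (6) are at most $n^{O(\eta)}h_m^{3s/2}$. The last term is negligible by (A) and Cauchy–Schwarz. Finally, $h_m^s\le Cb^{-\gamma}$.

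*First-order NDLM.* Put $r=m-j+1$. A first failure at level $j\ge1$ has three possible causes:

- The quota is exceeded. By Lemma 2(b) and Markov's inequality, this has probability at most $Cr^22^{-0.9r}$.
- One of at most $R_j$ probes has $\zeta\ge cr$. This has probability at most $CR_je^{-cr^2}$.
- A $4w_{j-1}$-competitive parent cell $I$ has $O_I\ge cr$. By Lemma 2(b), this has probability at most $Cr^2e^{-cr^2}$.

Since $w_{j-1}^{3/2}\le Cr^{3/2}2^{0.75r}h_m^{3/4}$, the sum in (6) is at most $Ch_m^{3/4}$. The last term is at most $Cm^{3/2}e^{-cm^2}\le Ch_m^{3/4}$. Finally, $h_m\le30/b$. ∎

### A.5. Ties and the Upper Bounds

Each test quantity has the form
$$\Delta(x)=G(x)+c_\Delta\langle x,\xi\rangle,\qquad c_\Delta\in\{1,L-1\},$$
where $G$ depends only on $Y$ and is a difference of two convex, $\Lambda$-Lipschitz functions. Since $c_\Delta\ne0$,
$$\mathbb P(|\Delta(x)|\le a\mid Y)\le Ca. \tag{7}$$

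Call a box *tied* if $|\Delta|\le2\varepsilon_0$ at one of its points. Let $\bar U$ count the tied boxes.

**Lemma 4.** *For $x\in\mathcal X$ and $0\le a\le2\varepsilon_0$,*
$$\mathbb E[\bar U\,\mathbf 1\{|\Delta(x)|\le a\}\mid Y]\le C\Lambda aU_0.$$

*Proof.* Fix $Y$. For $q=0$, use (7). For $q\ge1$, boundedly many boxes lie within distance $\varphi$ of $x$, and (7) handles them.

Consider a box at distance $\rho\ge\varphi$, and fix a point $x'$ in it. If the box is tied, then $|\Delta(x')|\le C\varphi(\Lambda+|\xi|)$. On the shell $k-1\le|\xi|<k$, this constraint and $|\Delta(x)|\le a$ define a set of volume at most $Ck^{K-2}a\varphi(\Lambda+k)/\rho$. The density of $\xi$ there is at most $Ce^{-ck^2}$. The box therefore contributes at most $C\Lambda a\varphi/\rho$.

If $q\ge2$, the sum of $\varphi/\rho$ over boxes is at most $C\varphi^{1-q}$, as required. If $q=1$, that sum is bounded over the slices that do not contain $x$.

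It remains to treat $q=1$ and the slice containing $x=(1,u,v)$. For $x'=(1,u',v)$, put $g(u')=[G(x')-G(x)]/(u'-u)$. Difference quotients of convex functions are monotone, so $g$ has total variation at most $C\Lambda$. Moreover,
$$\Delta(x')-\Delta(x)=(u'-u)\,[g(u')+c_\Delta\xi_2].$$
Suppose that $|\Delta(x)|\le a$ and that a box $Q'$ at distance $\rho$ is tied. Then $\xi_2$ lies in an interval, determined by $Y$, of length at most $C(\operatorname{osc}_{Q'}g+\varepsilon_0/\rho)$. The pair $(\langle x,\xi\rangle,\xi_2)$ has a bounded density. Summing over boxes gives
$$Ca\,[\Lambda+\varepsilon_0\varphi^{-1}\log(1/\varphi)]\le C\Lambda a$$
by (2). ∎

**Error of a sign test.** Fix $x$. Generate independent reading noise in advance for every possible elimination run. Let $\mathrm{err}_i$ be the sum of the errors at $x$ of the two runs with budget $b_i$. By Lemma 3, it does not depend on $\xi$.

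Suppose the screen is accurate. Then $U\le\bar U$. A wrong sign requires $|\Delta(x)|\le\min\{\mathrm{err}_i,2\varepsilon_0\}$ for the selected $i$, and selecting $i\ge1$ requires $\bar U>2^{i-1}U_0$. Condition on $Y$ and the elimination noise. Apply (7) for $i=0$, and Lemma 4 with Markov's inequality for $i\ge1$. This gives
$$\mathbb P(\text{wrong sign at }x)\le Cn^{-10}+C\sum_i2^{-i}\,\mathbb E[\Lambda\,\mathrm{err}_i]. \tag{8}$$
By Hölder's inequality, Lemma 3, and $\gamma\le1/2$, this is at most
$$\mathcal R(n)=\begin{cases}n^{-\gamma+O(\eta)},&\text{general schedule},\\ C(\log n)^{(q-1)_+/2}n^{-1/2},&\text{first-order NDLM}.\end{cases}$$

**Upper bounds in Theorems 1–3.** The policy uses at most $2c_0N$ readings. By Assumption 1, the numbers of patients per reading are i.i.d. with exponential tails. For small $c_0$, patients therefore run out with probability $O(1/N)$.

If bisection first errs at level $l$, its squared error is at most $4^{1-l}$. If it never errs, the squared error is at most $N^{-1/2}$. There are $2^l$ tests at level $l$. Hence, uniformly in $x$, the mean squared error is at most
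$$CN^{-1/2}+C\sum_l2^{-l}\mathcal R(n_l).$$
Since $\sum_l2^{-l}(2^ll^2)^{1/2}<\infty$, the upper bounds in Theorems 1 and 2 follow.

For Theorem 3, omit elimination and always report the sign of $\tilde\Delta$. This design is response-blind. By (7), each test errs with probability at most $C\varepsilon_0$, and the same summation applies. ∎

### A.6. Lower Bounds

Let $h\in[1/N,1/16]$ be a power of two, and divide $[1/8,1/4)$ into half-open cells of length $h$. Let $\tau(x)$ be the smallest maximizer of $\langle x,\Theta\rangle$ on $[0,1/2]$. For $q\ge2$, define
$$\varpi=\iint\frac{\mathbb P(\tau(x)\text{ and }\tau(x')\text{ lie in the same cell})}{|x-x'|}\,\nu(dx)\,\nu(dx').$$

**Lemma 5.** *There are $c,c_1>0$ such that the following hold whenever $N^{-1}\le\varepsilon\le h^s/\log^2N$.*

*(a) If $N\varepsilon^2\le\sigma^2/16$, then $V_N\ge c\varepsilon$.*

*(b) If $q\ge2$ and $N\varepsilon^2\varpi\le c_1$, then $V_N\ge c\varepsilon$.*

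*(c) If $F$ has stationary increments and $N\varepsilon^2h\le c_1$, then $V_N^{\rm blind}\ge c\varepsilon$.*

*Proof.* **Step 1: Perturbations that move the target.** For a cell $I$ with midpoint $z_I$, let
$$\psi_I(z)=\varepsilon\chi((z-z_I)/h)\,(1,0,\dots,0)^\top.$$
Its support lies in $(0,3/8)$, and each dose belongs to at most five supports. By (3), its Cameron–Martin norm is at most $1/\log N$.

Write $M^-=M_{[0,1/2]}(x)$ and $M^+=M_{[1/2,1]}(x)$. Define the disjoint sets
$$A_I(\Theta)=\{x:\ \tau(x)\in I,\ \ M^+-M^-\ge1,\ \ -\varepsilon<M^--LM^+<0\}.$$
If $x\in A_I$, then $(1-L)M^+>1-\varepsilon>0$, so $\mathrm{ED}^x>1/2$. Adding $\psi_I$ raises $M^-$ by $\varepsilon$ and leaves the global maximum unchanged. The target then lies below $1/4$ and inside the support of $\psi_I$.

The event $\{\tau(x)\in[1/8,1/4),\ M^+-M^-\ge1,\ \Lambda\le C\}$ depends only on $Y$. For large $C$, it has probability at least $c$, because $F$ has full support. Given $Y$, the quantity $M^--LM^+$ is a translate of $(1-L)\langle x,\xi\rangle$. Consequently,
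$$\mathbb E\sum_I\nu(A_I)\ge c_2\varepsilon \tag{9}$$
for some $c_2>0$. The pair $(\langle x,\xi\rangle,\langle x',\xi\rangle)$ has density at most $C/|x-x'|$, so we also have
$$\mathbb P(x\in A_I)\le C\varepsilon\,\mathbb P(\tau(x)\in I),\qquad \mathbb E\sum_I\nu(A_I)^2\le C\varepsilon^2\varpi\quad(q\ge2). \tag{10}$$

**Step 2: Each perturbation needs its own patients.** Fix a policy and an estimator with values in $[0,1]$. Let $\ell(\theta,x)\le1$ be the mean squared error at $x$ when the curve is $\theta$. Let $N_I$ count the patients dosed in the support of $\psi_I$, and put $k=\sigma^2/(16\varepsilon^2)$.

Stop the trial just before $N_I$ would exceed $k$. The laws of the stopped trial under $\theta$ and $\theta+\psi_I$ have Kullback–Leibler divergence at most $k\varepsilon^2/(2\sigma^2)=1/32$. Their total variation distance is thus at most $1/8$. Apply this to the event that $N_I\le k$ and the estimate is at least $3/8$. For $x\in A_I(\theta)$, we obtain
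$$64\,[\ell(\theta,x)+\ell(\theta+\psi_I,x)]\ge\tfrac78-\mathbb P_\theta(N_I>k). \tag{11}$$

**Step 3: Averaging over the prior.** Truncating the likelihood ratio at $3$ shows that, for $0\le g\le1$,
$$\mathbb Eg(\Theta+\psi_I)\le3\,\mathbb Eg(\Theta)+e^{-c\log^2N}.$$
Use $g(\theta)=\mathbf 1\{x\in A_I(\theta-\psi_I)\}\,\ell(\theta,x)$. For fixed $\theta$ and $x$, at most five of these indicators are nonzero, because each forces the target under $\theta$ into the support of $\psi_I$.

Multiply (11) by $\mathbf 1\{x\in A_I(\theta)\}$, sum over $I$, and integrate. By (9) and Assumption 1, the Bayes risk satisfies
$$C\cdot\text{risk}+o(\varepsilon)\ge\tfrac78c_2\varepsilon-\mathcal Q,\qquad \mathcal Q=\mathbb E\sum_I\nu(A_I)\mathbf 1\{N_I>k\}. \tag{12}$$

**Step 4: The budget.** In case (a), $k\ge N$, so $\mathcal Q=0$. In general, at most $5N/k=80N\varepsilon^2/\sigma^2$ cells have $N_I>k$. In case (b), Cauchy–Schwarz and (10) therefore give $\mathcal Q\le C\varepsilon\sqrt{N\varepsilon^2\varpi}$.

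In case (c), we first show that $\mathbb P(\tau(x)\in I)\le16h$; compare Samorodnitsky and Shen (2013). Let $E_I$ be the event that the smallest maximizer over $I+[-1/16,1/16]$ lies in $I$. It contains $\{\tau(x)\in I\}$. By stationarity of increments, its probability does not depend on $I$. The events $E_I$ for the $1/(16h)$ cells in $[1/8,3/16)$ are disjoint, which proves the claim. Under a response-blind design, $N_I$ is independent of $\Theta$, so (10) gives $\mathcal Q\le C\varepsilon\cdot N\varepsilon^2h$.

For small $c_1$, (12) proves all three cases. ∎

**The parametric bound.** Take $h=1/16$ and $\varepsilon=\sigma/(4\sqrt N)$ in Lemma 5(a). Then $V_N\ge cN^{-1/2}$. This proves the lower bound in Theorem 1 when $q\le1$ or $s\le1$, and in Theorem 2 when $q\le1$.

**Theorem 1 for $q\ge2$ and $s>1$.** Decompose
$$\langle x',\Theta\rangle=\alpha\langle x,\Theta\rangle+\beta F^\perp,$$
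where $F^\perp$ is a copy of $F$ independent of $\langle x,\Theta\rangle$, and $\beta\ge c|x-x'|$.

Suppose $\tau(x)$ and $\tau(x')$ lie in the same cell. Both are interior maximizers, so the corresponding derivatives vanish. For $1<s'<\min\{s,2\}$, it follows that
$$\beta\,|(F^\perp)'(\tau(x))|=|\langle x',\Theta'(\tau(x))\rangle|\le C\|\Theta\|_{s'}h^{s'-1}.$$
For $s'$ close to its upper limit, the right side is at most $N^\eta h^d$, except with probability $O(N^{-10})$.

The function $z\mapsto z$ belongs to $\mathbb H$, so $\operatorname{Var}F'(z)\ge c$ for all $z$. Since $\tau(x)$ is independent of $F^\perp$, the same-cell probability is at most $C\min\{1,N^\eta h^d/|x-x'|\}$. Integrating in dimension $q\ge2$ gives
$$\varpi\le CN^\eta h^d\log N.$$
Take $h\asymp N^{-(1+2\eta)/(2s+d)}$ and $\varepsilon=h^s/\log^2N$. Then $N\varepsilon^2\varpi\to0$, and Lemma 5(b) yields $V_N\ge N^{-\gamma-O(\eta)}$. Let $\eta\downarrow0$.

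**Theorem 2 for $q\ge2$.** Suppose $\tau(x),\tau(x')\in I$. The two independent Brownian motions leaving $I$ must then satisfy the constraint of Lemma 1(b) for time $1/8$, with $\delta=CO_I\sqrt h$ and with $\vartheta$ the angle between $\bar x$ and $\bar x'$. This has probability at most $Ch^{\pi/(\pi-\vartheta)}$. Summing over cells bounds the same-cell probability by $Ch^{c|x-x'|}$. With $h\asymp N^{-1/2}$,
$$\varpi\le C\int_0^\infty\rho^{q-2}N^{-c\rho}\,d\rho\le C(\log N)^{1-q}.$$
Apply Lemma 5(b) with $\varepsilon=c(\log N)^{(q-1)/2}N^{-1/2}$ and $c$ small.

**Theorem 3 and Corollary 1.** Apply Lemma 5(c) with $h\asymp N^{-1/(2s+1)}$ and $\varepsilon=h^s/\log^2N$. The corollary follows because $d<1$ exactly when $q\le1$ or $s<2$. ∎

### A.7. Nonzero Prior Mean

Adding a Cameron–Martin mean shifts $\xi$, preserves its independence from $Y$, and changes the law of $Y$ by a density with moments of all orders. Thus (7), Lemma 4, and Steps 1–3 of Lemma 5 are unaffected.

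In (8), Hölder's inequality bounds $\mathbb E[\Lambda\,\mathrm{err}_i]$ by $C\|\mathrm{err}_i\|_{3/2}$, with the norm taken under the centered prior. The screen fails with probability $O(n^{-5})$. The upper bounds follow as before.

In the lower bounds, (4) and its vector version raise the bounds on the same-cell probability and on $\mathbb P(\tau(x)\in I)$ to the power $1-\eta$. This changes the exponents in Theorems 1 and 3 by $O(\eta)$ and changes only constants in Theorem 2. ∎
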